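# The Smallest Gross-Error Sensitivity in Complex-Valued ICA: From FastICA to a Nearly Optimal Equivariant Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence function (IF) measures how strongly one outlier disturbs an estimator in independent component analysis (ICA). E and Yang gave a formula for the IF of deflationary complex-valued FastICA. We first correct that formula, under smoothness, moment and nondegeneracy conditions, and show that no nonlinearity meeting these conditions makes the IF bounded. We then determine how small the IF of a separation method can be. For any identifiable square mixture of independent complex sources with finite means, we find the exact infimum of the gross-error sensitivity of each interference coefficient, over all Fisher consistent functionals that are differentiable in total variation. Finally, for each positive tolerance we construct one affine equivariant functional that meets this bound within the tolerance, for all coefficients and all such source laws simultaneously. These last two results need no density, symmetry, circularity or finite variance. The construction proves attainability and is not a fast algorithm.

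**Keywords:** complex-valued independent component analysis; FastICA; influence function; gross-error sensitivity; equivariance

**MSC:** 62F35; 62G35; 62H12

## 1. Introduction

Independent component analysis (ICA) recovers independent signals from unknown linear mixtures of them. For complex data, a standard method is the FastICA algorithm of Bingham and Hyvärinen [1], which Novey and Adalı [2] extended to noncircular sources. Its response to outliers is described by the influence function (IF). The supremum of the modulus of the IF is called the gross-error sensitivity [3]. The purpose of this paper is to find the smallest gross-error sensitivity that blind separation permits.

Ollila [4] derived the IF of real deflationary FastICA and showed that it is unbounded for every nonlinearity. E and Yang [5] (Theorem 1) stated a complex counterpart, which is our starting point. Their formula omits two terms involving the second derivative of the nonlinearity. One of them carries the effect of noncircularity.

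Several more robust methods are available. Minami and Eguchi [6] and Chen et al. [7] used divergences that downweight outliers. Taskinen et al. [8] used pairs of symmetrized scatter matrices, Ollila et al. [9] treated complex scatter pairs, and Heinonen and Virta [10] added sparsity. Scatter pairs can have bounded influence, but they require distinct eigenvalues, which excludes identically distributed sources. Todros and Hero [11] used transformed covariance matrices with bounded influence. Leyder et al. [12] minimized a robust distance correlation and proved root-$N$ consistency. To our knowledge, none of these works gives a lower bound on the sensitivity or an estimator that approaches one.

Optimality theory for ICA has concentrated on variance, as in Amari and Cardoso [13] and Chen and Bickel [14]. In smooth parametric models, the smallest sensitivity is given by a classical duality between the supremum norm and the $L^1$ norm of the score [3,15]. Shen [16] studied optimal bounded IFs in semiparametric models. We use this duality principle, but two further difficulties arise. Sources such as finite constellations have no score function. Moreover, a blind method must approach the bound without knowing the source laws, although the bound is not weakly continuous in those laws.

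Our contributions are the following. The number of sources is fixed throughout.

1. Theorem 1 gives the corrected IF of complex FastICA, under smoothness, moment and nondegeneracy conditions.
2. Theorem 2 gives a lower bound $\gamma_{kl}$ on the sensitivity of the interference of source $l$ in output $k$. It holds at every identifiable model with finite means, for every Fisher consistent functional that is differentiable there in total variation.
3. Theorem 3 shows that the bound is sharp. For each positive tolerance, a single equivariant functional meets it within that tolerance, for every pair $(k,l)$ and at every such model.

Section 2 fixes the model. Section 3 treats FastICA and the lower bound, and Section 4 constructs the equivariant functional. Section 5 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Complex-Valued ICA Model

A bar denotes conjugation, and $\partial_k,\bar\partial_k$ are the Wirtinger derivatives in the $k$th variable. For $n\ge2$, we observe
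$$\mathbf x=\mathbf A\mathbf s+\mathbf m,\qquad \mathbf A\in\mathbb C^{n\times n},\quad \mathbf m\in\mathbb C^n. \tag{1}$$

**Assumption 1.** The sources $s_1,\dots,s_n$ are independent, nonconstant and integrable, with mean zero. No two of them are Gaussian with the same circularity coefficient $|\mathbb E s_k^2|/\mathbb E|s_k|^2$.

**Assumption 2.** The matrix $\mathbf A$ is invertible.

Here, Gaussian means that the real and imaginary parts are jointly normal. Let $\mathcal M$ be the set of laws (1) satisfying both assumptions. A matrix is *monomial* if it is the product of a permutation matrix and an invertible diagonal matrix. We use the separability theorem of Eriksson and Koivunen [17]: under Assumption 1, if $\mathbf C$ is invertible and $\mathbf C\mathbf s$ has independent components, then $\mathbf C$ is monomial.

Once $F\in\mathcal M$ is fixed, we describe all points and laws in the source coordinates $\mathbf z=\mathbf A^{-1}(\mathbf x-\mathbf m)$. Thus $F=F_1\otimes\dots\otimes F_n$. The image of a measure $P$ under a map $L$ is written $LP$, and $\Delta_{\mathbf z}$ is the unit mass at $\mathbf z$. Constants $C$ may depend on $F$ and on other fixed quantities.

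We write $\|\cdot\|_{TV}$ for the total variation norm, and put
$$d(P,P')=\sup_S|P(S)-P'(S)|,$$
where $S$ ranges over intersections of at most $2n$ closed real half-spaces of $\mathbb C^n$. The metric $d$ is affine invariant, satisfies $d(P,P')\le\|P-P'\|_{TV}$, and convergence in $d$ implies weak convergence. The sets $S$ form a Vapnik–Chervonenkis class. Hence the empirical law of $N$ independent observations from $F$ is within $O_p(N^{-1/2})$ of $F$ in this metric [18].

### 2.2. Deflationary Complex FastICA

Let $\mathbf W$ have rows $\mathbf b_k^H$, and put $\mathbf y=\mathbf W(\mathbf x-\mathbb E_P\mathbf x)$. Deflationary FastICA optimizes $\mathbb E_P\{G(|y_k|^2)\}$ successively in $k$, subject to the weighted unitary constraint $\mathbb E_P\{\mathbf y\mathbf y^H\}=\mathbf I$. With $g=G'$, its stationarity equations are
$$\mathbb E_P\{\mathbf y\mathbf y^H\}=\mathbf I,\qquad \mathbb E_P\{g(|y_k|^2)y_k\bar y_l\}=0\quad(k<l). \tag{2}$$
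We fix the phases by requiring $(\mathbf W\mathbf A)_{kk}>0$.

## 3. Robustness of Complex-Valued ICA Estimators

### 3.1. Influence Function of the FastICA Functional

Put $\Phi(y)=g(|y|^2)y$ and
$$c_k=\mathbb E\{g(|s_k|^2)|s_k|^2\},\qquad \rho_k=\mathbb E\Phi(s_k),$$
$$\xi_k=c_k-\mathbb E\{g(|s_k|^2)+g'(|s_k|^2)|s_k|^2\},\qquad \kappa_{kl}=\mathbb E\{g'(|s_k|^2)s_k^2\}\,\mathbb E\{\bar s_l^{\,2}\}.$$

**Theorem 1.** *Let $F\in\mathcal M$ have sources of unit variance. Suppose that $g\in C^1[0,\infty)$ and that, for some $q\ge0$, $|\nabla\Phi(y)|\le C(1+|y|)^q$ and $\mathbb E|\mathbf s|^{q+2}<\infty$. Suppose also that $|\xi_k|\ne|\kappa_{kl}|$ for all $k<l$.*

*For fixed $\mathbf z$ and small $t\ge0$, Equations (2) at $P=(1-t)F+t\Delta_{\mathbf z}$ have a unique solution near $\mathbf A^{-1}$. It satisfies $\mathbf W\mathbf A=\mathbf I+t\mathbf R+o(t)$, where $R_{kk}=(1-|z_k|^2)/2$ and, for $k<l$,*
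$$R_{kl}=\frac{\xi_kw_{kl}+\kappa_{kl}\bar w_{kl}}{\xi_k^2-|\kappa_{kl}|^2},\qquad R_{lk}=-\bar R_{kl}-\bar z_kz_l,\qquad w_{kl}=[\Phi(z_k)-c_kz_k-\rho_k]\bar z_l. \tag{3}$$
*Thus $IF(\mathbf b_k)=\sum_l\bar R_{kl}\mathbf b_l$. Every off-diagonal entry of $\mathbf R$ is unbounded in $\mathbf z$.*

**Proof.** *Step 1. Linearization.* By dominated convergence, Equations (2) are continuously differentiable in $(t,\mathbf W\mathbf A)$. They hold at $(0,\mathbf I)$. In the direction $(1,\mathbf R)$, the derivative of $\mathbf y$ is $\mathbf R\mathbf s-\mathbf z$. The first equation gives
$$\mathbf R+\mathbf R^H=\mathbf I-\mathbf z\mathbf z^H.$$
We have $\partial\Phi=g+g'|y|^2$ and $\bar\partial\Phi=g'y^2$. By independence, the second equation gives
$$\Phi(z_k)\bar z_l+(c_k-\xi_k)R_{kl}+\kappa_{kl}\bar R_{kl}+c_k\bar R_{lk}-\rho_k\bar z_l=0.$$
Eliminating $\bar R_{lk}$ yields $\xi_kR_{kl}-\kappa_{kl}\bar R_{kl}=w_{kl}$. This equation and its conjugate give (3).

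*Step 2. Existence.* There are $2n^2-n$ real equations and, with the phases fixed, as many real unknowns. Step 1 shows that the Jacobian is invertible. The implicit function theorem therefore applies.

*Step 3. Unboundedness.* Both $R_{kl}$ and $R_{lk}$ are real-linear in $z_l$, so each is bounded only if it vanishes identically. This would force either $w_{kl}\equiv0$ or $w_{kl}\equiv-\xi_kz_k\bar z_l+\kappa_{kl}\bar z_kz_l$. In both cases, comparing coefficients of $\bar z_l$ shows that $\Phi$ is complex affine. Then $g$ is constant and $\xi_k=\kappa_{kl}=0$, a contradiction. $\square$

**Remark 1.** Theorem 1 of [5] has $c_k-\mathbb E g(|s_k|^2)$ in place of $\xi_k$ and has no term in $\kappa_{kl}$. It also prints $s_k^2$ for $s_k$ in $\rho_k$. For $g(u)=u$ and circular sources, its denominator is $\mathbb E|s_k|^4-1$, while the correct one is $\mathbb E|s_k|^4-2$. For constant-modulus sources, its denominator vanishes for every $g$. Formula (3) is the complex analogue of Ollila's [4], and its constants also occur in the stability analysis of [2].

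### 3.2. Regular Functionals and Their Sensitivity

Since the choice of $G$ cannot bound (3), we turn to general separation methods.

**Definition 1.** A *demixing functional* $T$ assigns a nonempty set of $n\times n$ matrices to each law on $\mathbb C^n$. It is *Fisher consistent* if $\mathbf W\mathbf A$ is monomial whenever $F\in\mathcal M$ and $\mathbf W\in T(F)$.

**Definition 2.** The functional $T$ is *regular* at $F\in\mathcal M$ if there are bounded Borel functions $IF_{kl}$, $k\ne l$, with $F$-mean zero and the following property. As $\|P-F\|_{TV}\to0$, the rows of each $\mathbf W\in T(P)$ can be reordered and rescaled so that $\mathbf W\mathbf A=\mathbf I+\mathbf E$, where $E_{kk}=0$ and
$$E_{kl}=\int IF_{kl}\,dP+o(\|P-F\|_{TV}), \tag{4}$$
uniformly in $\mathbf W$.

This is Fréchet differentiability in total variation. The number $E_{kl}$ is the interference of source $l$ in output $k$. Its gross-error sensitivity is $\|IF_{kl}\|_\infty=\sup_{\mathbf z}|IF_{kl}(\mathbf z)|$.

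Fix $k\ne l$. For test functions $f$ of $(y_k,y_l)\in\mathbb C^2$, define the Schwartz distributions
$$\mu_0(f)=\mathbb E\{s_l\partial_kf\},\quad \mu_1(f)=\mathbb E\{\bar s_l\bar\partial_kf\},\quad \mu_2(f)=\mathbb E\{s_k\partial_lf\},\quad \mu_3(f)=\mathbb E\{\bar s_k\bar\partial_lf\},$$
with the derivatives evaluated at $(s_k,s_l)$. Define $\gamma_{kl}=\gamma_{kl}(F)$ by
$$\frac1{\gamma_{kl}}=\inf\big\|\mu_0+t_1\mu_1+t_2\mu_2+t_3\mu_3+a\otimes F_l+F_k\otimes b\big\|_{TV}. \tag{5}$$
The infimum is over $t_1,t_2,t_3\in\mathbb C$ and finite complex measures $a,b$ on $\mathbb C$. A distribution that is not a finite measure has norm $\infty$, and $1/\infty=0$. Note that $\gamma_{kl}$ depends only on $F_k$ and $F_l$.

### 3.3. The Limit of Robustness

**Theorem 2.** *If $T$ is Fisher consistent and regular at $F\in\mathcal M$, then $\|IF_{kl}\|_\infty\ge\gamma_{kl}(F)$ for all $k\ne l$.*

Take $(k,l)=(1,2)$. For $\alpha,\beta\in\mathbb C$, put
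$$X_\alpha=\alpha\mu_0+\bar\alpha\mu_1,\qquad Y_\beta=\beta\mu_2+\bar\beta\mu_3.$$
These distributions are real. They are the derivatives at $t=0$ of the laws of $(s_1+t\alpha s_2,s_2)$ and $(s_1,s_2+t\beta s_1)$. Every complex combination has a unique decomposition
$$\sum_{j=0}^3t_j\mu_j=(X_\alpha+Y_\beta)+i(X_{\alpha'}+Y_{\beta'}),\qquad\text{and then}\quad t_0=\alpha+i\alpha'. \tag{6}$$

Let $V_m$ be the real subspace of directions $v\in\mathbb C$ for which the directional derivative $\nabla_vF_m$ is a finite measure. By linearity, $\|\nabla_vF_m\|_{TV}\le C|v|$ on $V_m$. Translation by $v\in V_m$ therefore moves $F_m$ by at most $C|v|$ in total variation.

Let $\mathcal D_0$ consist of the functions $f\in C_c^\infty(\mathbb C^2)$ with $\mathbb Ef(y,s_2)=\mathbb Ef(s_1,y)=0$ for all $y$.

**Lemma 1.** *Under Assumption 1, the following statements hold.*

*(a) The functionals $\mu_0,\dots,\mu_3$ are linearly independent on $\mathcal D_0$.*

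*(b) $\inf\{\|f\|_\infty: f\in\mathcal D_0,\ \mu_0(f)=1,\ \mu_1(f)=\mu_2(f)=\mu_3(f)=0\}\le\gamma_{12}$.*

*(c) If $X_\alpha+Y_\beta$ is a finite measure, then $\alpha s_2\in V_1$ and $\beta s_1\in V_2$ almost surely. Moreover, $X_\alpha$ and $Y_\beta$ are finite measures, carried by $\{\alpha y_2\in V_1\}$ and $\{\beta y_1\in V_2\}$, respectively.*

**Proof.** See Appendix A. $\square$

**Proof of Theorem 2.** Put $f(y_1,y_2)=-\mathbb E\,IF_{12}(y_1,y_2,s_3,\dots,s_n)$ and $F_{12}=F_1\otimes F_2$. We perturb only the first two coordinates, so (4) can be written in terms of $f$. The function $f$ is merely measurable, and we will smooth it only in directions that are controlled in total variation.

*Step 1. Centering.* Replace $F_1$ by $(1-t)F_1+t\Delta_y$, where $0<t<1$. This law is nonconstant and has an atom, so it is not Gaussian. The perturbed law is thus in $\mathcal M$, with the same mixing matrix. Fisher consistency and (4) give $t\,\mathbb Ef(y,s_2)=o(t)$. Arguing likewise for $F_2$, we obtain
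$$\mathbb Ef(y,s_2)=\mathbb Ef(s_1,y)=0\quad\text{for every }y. \tag{7}$$

*Step 2. Smoothing.* There is nothing to prove if $\gamma_{12}=0$. Otherwise, let $\lambda=\mu+a\otimes F_2+F_1\otimes b$ be any finite measure occurring in (5), and decompose $\mu$ as in (6). Its real and imaginary parts are finite measures, so Lemma 1(c) applies to both $(\alpha,\beta)$ and $(\alpha',\beta')$.

Let $U$ have a smooth, compactly supported density on the real vector space $V_1\times V_2$. Put $f_h(y)=\mathbb Ef(y+hU)$. Then $\|f_h\|_\infty\le\|IF_{12}\|_\infty$, and
$$|f_h(y+v)-f_h(y)|\le C\min(1,|v|/h)\qquad(v\in V_1\times V_2). \tag{8}$$
By (7) and the translation bound, both partial means of $f_h$ are $O(h)$ uniformly. Hence
$$(a\otimes F_2+F_1\otimes b)(f_h)\to0\qquad(h\to0). \tag{9}$$

*Step 3. Differentiation.* Let $S_t(y)=(y_1+t\alpha y_2,y_2)$. Testing on smooth functions gives the identity of finite measures
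$$S_tF_{12}-F_{12}=\int_0^tS_uX_\alpha\,du. \tag{10}$$
Fix $\zeta>0$ and set $t=\zeta h$. For $v$ in the support of $U$, the law of $S_t(s_1,s_2)+hv$ is within $O(h)$ of $F_{12}$ in total variation. It defines a member of $\mathcal M$ whose exact demixing matrix has $E_{12}=-t\alpha$. Applying (4) and averaging over $v$ gives $\int f_h\,d(S_tF_{12})=t\alpha+o(h)$. In the same way, $\int f_h\,dF_{12}=o(h)$.

Apply (10) to $f_h$, divide by $t$, and use (8). This gives
$$\limsup_{h\to0}|X_\alpha(f_h)-\alpha|\le C\int\min(1,\zeta|\alpha y_2|)\,d|X_\alpha|.$$
Letting $\zeta\to0$ shows that $X_\alpha(f_h)\to\alpha$. The shear of the second coordinate has $E_{12}=0$, so the same argument gives $Y_\beta(f_h)\to0$. The corresponding limits hold for $\alpha'$ and $\beta'$.

*Step 4. Conclusion.* By (6) and (9), $\lambda(f_h)\to\alpha+i\alpha'=1$. Thus $1\le\|IF_{12}\|_\infty\|\lambda\|_{TV}$. Taking the infimum over $\lambda$ finishes the proof. $\square$

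The bound is explicit in several common cases.

**Corollary 1.** *Let $F\in\mathcal M$.*

*(a) Suppose that, for $m=k,l$, the source $s_m$ has a density $p_m(|y|^2)$, with $p_m$ positive and continuously differentiable. Put $u_m=-(p_m'/p_m)(|s_m|^2)$, and assume that $\mathbb E|s_mu_m|<\infty$. Then*
$$1/\gamma_{kl}=\min_{c\in\mathbb R}\mathbb E\{|s_k|\,|s_l|\,|u_k-cu_l|\}.$$

*(b) If $s_k$ and $s_l$ are uniform on the unit disc, then $\gamma_{kl}=3/2$.*

*(c) If $s_k$ has an atom, as in any finite constellation, then $\gamma_{kl}=0$.*

**Proof.** Suppose that both laws are rotation invariant. Rotate the two coordinates by angles $\phi$ and $\phi'$, multiply the measure in (5) by $e^{-i(\phi-\phi')}$, and average over both angles. This does not increase the norm. It fixes $\mu_0$ and $\mu_3$ and annihilates all the other terms.

In (a), $\mu_0$ and $\mu_3$ have densities $\bar s_ks_lu_k$ and $\bar s_ks_lu_l$ with respect to $F_k\otimes F_l$. Since $u_k$ and $u_l$ are real, $t_3$ may be taken real.

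In (b), $\mu_0$ is carried by $\{|y_k|=1,\ |y_l|<1\}$ and $\mu_3$ by $\{|y_k|<1,\ |y_l|=1\}$. Hence $t_3=0$ is optimal. Also $\|\mu_0\|_{TV}=\mathbb E|s_l|\,\|\partial F_k\|_{TV}=\frac23\cdot1$.

In (c), no small nonzero translation of $F_k$ is close to $F_k$ in total variation, so $V_k=\{0\}$. A finite measure in (5) would then have $\alpha=\alpha'=0$ by Lemma 1(c). This contradicts $\alpha+i\alpha'=1$. $\square$

## 4. An Equivariant Estimator with Nearly Minimal Sensitivity

### 4.1. Construction

The estimator consists of a minimum-distance start and one correction step. Minimum-distance robustness is due to Donoho and Liu [19], and our dependence measure is of the type introduced by Blum et al. [20]. Correction by an estimated IF is the device of adaptive estimation [14,21]. Here the IF is chosen by a supremum-norm problem, and its regularization is set by the dependence left after the first step.

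**Dependence.** For a law $Q$ on $\mathbb C^n$, let $Q^\otimes$ be the product of its $n$ marginals. Put
$$\eta(Q)=\sup_S|Q(S)-Q^\otimes(S)|,$$
where $S=S_1\times\dots\times S_n$ and each $S_m$ is an intersection of two closed half-planes. This quantity is unchanged by permuting, shifting or rescaling the coordinates. For every $\mathbf W$ with nonzero rows,
$$|\eta(\mathbf WP)-\eta(\mathbf WP')|\le(n+1)\,d(P,P'). \tag{11}$$
Moving the half-planes slightly outward shows that the supremum may be restricted to those with null boundaries. Hence $\eta$ is weakly lower semicontinuous. It follows that $\eta(\mathbf WP)$ attains its minimum over matrices with unit rows, and therefore over matrices with nonzero rows.

**Standardization.** Let $\pi(P)$ be the supremum of the masses that $P$ gives to complex affine hyperplanes, and let $\tau=(1-\pi(P))/4$. For a law on $\mathbb C$, let $q_\phi$ be the quantile function of $\operatorname{Re}(e^{-i\phi}y)$. Write $[\,\cdot\,]$ for the average over quantile levels in $[\tau,1-\tau]$. Define a location and a scale by
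$$\ell=\frac1\pi\int_0^{2\pi}e^{i\phi}[q_\phi]\,d\phi,\qquad \sigma=\int_0^{2\pi}\big[\,|q_\phi-[q_\phi]|\,\big]\,d\phi. \tag{12}$$
Under $y\mapsto ry+v$, they become $r\ell+v$ and $|r|\sigma$. By tightness and bounded convergence, they are jointly continuous in $\tau>0$ and in the law, for the weak topology.

We have $|\pi(P)-\pi(F)|\le d(P,F)$. For $F\in\mathcal M$, conditioning on all sources but one shows that $\pi(F)$ is the largest mass of a source atom, so $\pi(F)<1$.

Let $\sigma_m(F)$ be the scale (12) of $F_m$, with $\tau$ computed from $F$. This scale is positive. Indeed, let $s_m'$ be an independent copy of $s_m$. For all but countably many $\phi$, the event $\{s_m\ne s_m',\ \operatorname{Re}(e^{-i\phi}(s_m-s_m'))=0\}$ is null. For such $\phi$, the projection has no atom larger than $\pi(F)<1-2\tau$, so $q_\phi$ is not almost everywhere constant on $[\tau,1-\tau]$.

**Kernels.** Let $H$ be the Hilbert space of complex functions on $\mathbb C$ with
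$$\|f\|_H^2=\sum_{j=0}^{2n}\int(1+|y|^2)^{2n}|\nabla^jf|^2\,dy<\infty,$$
and let $\mathcal H=H^{\otimes n}$. This space contains $C_c^\infty(\mathbb C^n)$ as a dense subspace. By the Sobolev and Cauchy–Schwarz inequalities, it embeds continuously in $C_0^1(\mathbb R^{2n})$ and in $W^{2n,1}(\mathbb R^{2n})$.

Call a map *diagonal* if it has the form $y_m\mapsto r_my_m+v_m$, with all $r_m\neq0$. Diagonal maps act strongly continuously on $\mathcal H$. Coordinate rotations and permutations act unitarily.

In real coordinates, $\psi(y)$ is the integral over the orthant $\{t\le y\}$ of the derivative of $\psi$ taken once in each coordinate. Fubini's theorem therefore gives
$$\Big|\int\psi\,d(P-P')\Big|\le\|\psi\|_{W^{2n,1}}\,d(P,P'),\qquad \Big|\int\psi\,d(Q-Q^\otimes)\Big|\le C\|\psi\|_{\mathcal H}\,\eta(Q). \tag{13}$$

For a product law $\nu=\nu_1\otimes\dots\otimes\nu_n$, let $\mathcal A_{kl}(\nu)$ be the closed affine set of all $\psi\in\mathcal H$ satisfying
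$$\int\psi\,\nu_k(dy_k)\equiv0,\qquad\int\psi\,\nu_l(dy_l)\equiv0, \tag{14}$$
$$\int\big(y_l\partial_k\psi,\ \bar y_l\bar\partial_k\psi,\ y_k\partial_l\psi,\ \bar y_k\bar\partial_l\psi\big)\,d\nu=(1,0,0,0). \tag{15}$$
The identities (14) are required for all values of the remaining variables. Put
$$\Gamma_{kl}(\nu)=\inf\{\|\psi\|_\infty:\psi\in\mathcal A_{kl}(\nu)\}.$$
For a diagonal map $L$, the map $\psi\mapsto(r_k/r_l)\psi\circ L^{-1}$ takes $\mathcal A_{kl}(\nu)$ onto $\mathcal A_{kl}(L\nu)$. The shifts drop out of (15) because of (14). Consequently,
$$\Gamma_{kl}(L\nu)=|r_k/r_l|\,\Gamma_{kl}(\nu). \tag{16}$$

**The functional.** Fix $\delta>0$. Given a law $P$, proceed as follows.

*Step 1.* Choose $\mathbf W_0$ with nonzero rows to minimize $\eta(\mathbf W_0P)$. Denote the minimum by $\eta_0$, and put $\theta=\eta_0^{1/3}$.

*Step 2.* Standardize each coordinate of $\mathbf W_0\mathbf x$ by its location and scale (12). Write the result as $\mathbf y=\mathbf W_1\mathbf x+\text{const}$. Let $Q$ be its law, and put $\nu=Q^\otimes$.

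*Step 3.* For $k\ne l$, put
$$M_{kl}=\inf_{\psi\in\mathcal A_{kl}(\nu)}\big(\|\psi\|_\infty+\theta\|\psi\|_{\mathcal H}\big).$$
Let $\hat\psi_{kl}$ be the unique element of least $\mathcal H$-norm in the closed convex set $\{\psi\in\mathcal A_{kl}(\nu):\|\psi\|_\infty\le M_{kl}+\delta\}$.

*Step 4.* Put $D_{kl}=\int\hat\psi_{kl}\,dQ$ and $D_{kk}=0$. Return $(\mathbf I-\mathbf D)\mathbf W_1$.

If $\tau=0$, a scale vanishes, or some $\mathcal A_{kl}(\nu)$ is empty, return $\mathbf W_0$ instead. Let $T_\delta(P)$ be the set of all possible outputs.

### 4.2. Equivariance and Influence Function

**Theorem 3.** *For every $\delta>0$, the functional $T_\delta$ has the following properties.*

*(a) It is affine equivariant: if $P'$ is the image of $P$ under $\mathbf x\mapsto\mathbf B\mathbf x+\mathbf v$, with $\mathbf B$ invertible, then $T_\delta(P')=T_\delta(P)\mathbf B^{-1}$.*

*(b) It is Fisher consistent and regular at every $F\in\mathcal M$. The remainder in (4) is even $o(d(P,F))$.*

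*(c) At every $F\in\mathcal M$ and for all $k\ne l$, the function $IF_{kl}$ is continuous, vanishes at infinity, and satisfies*
$$\gamma_{kl}(F)\le\|IF_{kl}\|_\infty\le\gamma_{kl}(F)+\delta\,\frac{\sigma_k(F)}{\sigma_l(F)}. \tag{17}$$

*In particular, $\gamma_{kl}(F)$ is finite, and it is the exact infimum of the sensitivity over all Fisher consistent functionals regular at $F$.*

The ratio of scales in (17) does not depend on $\delta$. It expresses the tolerance in the units of $E_{kl}$.

Two more lemmas are needed. In both, $F$ is the product law of sources satisfying Assumption 1, possibly after a shift.

**Lemma 2.** *The following statements hold.*

*(a) The set $\mathcal A_{kl}(F)$ is nonempty, and $\Gamma_{kl}(F)\le\gamma_{kl}(F)$.*

*(b) Fix $\psi\in\mathcal A_{kl}(F)$. Let $\mathbf E$ have zero diagonal, and put $Q=(\mathbf I+\mathbf E)P$. As $\varepsilon=d(P,F)\to0$ and $\mathbf E\to0$,*
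$$\int\psi\,d(Q-Q^\otimes)=E_{kl}+\int\psi\,dP+o(\varepsilon+|\mathbf E|).$$

*(c) If $\mathbf W$ has nonzero rows and $\eta(\mathbf WF)$ is sufficiently small, then reordering and rescaling its rows gives $\mathbf I+\mathbf E$, where $\mathbf E$ has zero diagonal and $|\mathbf E|\le C\eta(\mathbf WF)$.*

Let $\psi^F_{kl}$ be the element of least $\mathcal H$-norm in $\{\psi\in\mathcal A_{kl}(F):\|\psi\|_\infty\le\Gamma_{kl}(F)+\delta\}$.

**Lemma 3.** *Consider a sequence along which $\varepsilon=d(P,F)\to0$, $\mathbf E=O(\varepsilon)$, $\theta\to0$, and diagonal maps $L$ tend to the identity. Put $\nu=(L(\mathbf I+\mathbf E)P)^\otimes$. Then $\hat\psi_{kl}$ in Step 3 is eventually defined, and $\theta\|\hat\psi_{kl}\|_{\mathcal H}$ is bounded. If also $\varepsilon/\theta\to0$, then $\hat\psi_{kl}\to\psi^F_{kl}$ in $\mathcal H$.*

**Proof of Lemmas 2 and 3.** See Appendix B. $\square$

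**Proof of Theorem 3.** *Step 1. Equivariance.* Under the map in (a), the minimizers $\mathbf W_0$ become $\mathbf W_0\mathbf B^{-1}$, while $\tau$, $\eta_0$ and $Q$ are unchanged. This proves (a).

Multiplying the rows of $\mathbf W_0$ by nonzero numbers with phases $e^{i\phi_m}$ rotates each $y_m$ by $\phi_m$. Rotations are unitary on $\mathcal H$, so $D_{kl}$ is multiplied by $e^{i(\phi_k-\phi_l)}$. The output rows thus change only by phases. Likewise, permuting the rows of $\mathbf W_0$ permutes the output rows.

*Step 2. The initial estimate.* By (a), we may assume that $F$ is a product law whose marginals have location $0$ and scale $1$ in the sense of (12). At $P=F$ we have $\eta_0=0$. Lemma 2(c) shows that $\mathbf W_0$ is monomial, and (14) gives $\mathbf D=0$. This proves Fisher consistency.

Now take any sequence with $0<\varepsilon=d(P,F)\to0$, and any choice of minimizers. By (11),
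$$\eta_0\le(n+1)\varepsilon,\qquad \eta(\mathbf W_0F)\le2(n+1)\varepsilon.$$
By Lemma 2(c) and Step 1, we may take $\mathbf W_0=\mathbf I+\mathbf E^0$, where $\mathbf E^0=O(\varepsilon)$ has zero diagonal. Then $\mathbf W_0P\to F$ weakly, so the standardizing diagonal map $L$ tends to the identity. Lemma 3 applies, and the exceptional cases of the construction eventually do not occur.

*Step 3. The correction.* Put $\psi'=\psi^F_{kl}\circ L^{-1}$, so that $\psi'\to\psi_{kl}^F$ in $\mathcal H$. By (14), $\int\hat\psi_{kl}\,dQ^\otimes=0$. Hence (13) gives
$$\Big|D_{kl}-\int\psi'\,d(Q-Q^\otimes)\Big|\le C\eta_0\|\hat\psi_{kl}-\psi'\|_{\mathcal H}. \tag{18}$$
Split the sequence into two parts.

- Where $\eta_0\ge\varepsilon^2$, we have $\varepsilon/\theta\le\varepsilon^{1/3}\to0$. By Lemma 3, the right side of (18) is $o(\eta_0)=o(\varepsilon)$.
- Where $\eta_0<\varepsilon^2$, the right side is zero if $\eta_0=0$. Otherwise, Lemma 3 bounds it by $C\eta_0/\theta=C\eta_0^{2/3}\le C\varepsilon^{4/3}$.

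Thus (18) is $o(\varepsilon)$ along the whole sequence. Changing variables by $L$ and applying Lemma 2(b), we obtain
$$D_{kl}=E^0_{kl}+\int\psi^F_{kl}\,dP+o(\varepsilon).$$
In particular, $\mathbf D=O(\varepsilon)$ by (13).

*Step 4. The influence function.* The output is $(\mathbf I-\mathbf D)\operatorname{diag}(r_m)(\mathbf I+\mathbf E^0)$, with $r_m\to1$. After its diagonal is normalized to one, its off-diagonal entries are
$$E^0_{kl}-D_{kl}+o(\varepsilon)=-\int\psi^F_{kl}\,dP+o(\varepsilon).$$
The sequence was arbitrary, so (b) holds with $IF_{kl}=-\psi_{kl}^F\in C_0^1$. By Lemma 2(a), $\|IF_{kl}\|_\infty\le\gamma_{kl}+\delta$.

Restoring the original scales multiplies the sensitivity and $\Gamma_{kl}$ by $\sigma_k(F)/\sigma_l(F)$. Lemma 2(a) then gives the upper bound in (17). Theorem 2 gives the lower bound and the finiteness of $\gamma_{kl}$. Letting $\delta\to0$ proves the last assertion. $\square$

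**Corollary 2.** *Fix $F\in\mathcal M$ and $\delta>0$. Uniformly over all contaminating laws $P'$, the interference of $T_\delta((1-t)F+tP')$ satisfies*
$$|E_{kl}|\le\big(\gamma_{kl}+\delta\sigma_k/\sigma_l\big)\,t+o(t)\qquad(t\to0).$$
*At the empirical law of $N$ independent observations from $F$, any measurable choice from $T_\delta$ satisfies*
$$\sqrt N E_{kl}=N^{-1/2}\sum_{j=1}^NIF_{kl}(\mathbf s(j))+o_p(1).$$
*The interference coefficients are therefore jointly asymptotically normal.*

**Proof.** The distance $d$ from $F$ is at most $t$ in the first case and is $O_p(N^{-1/2})$ in the second. Apply Theorem 3 and the central limit theorem. $\square$

## 5. Conclusions

Under the conditions of Theorem 1, every interference coefficient of complex FastICA has infinite gross-error sensitivity. Among regular Fisher consistent functionals, the infimum of this sensitivity is the finite number (5), at every identifiable model with finite means. One blind, affine equivariant functional meets it within any prescribed tolerance, at all these models simultaneously.

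The expansions hold for each fixed model and are not claimed to be uniform over source laws or in the dimension. We have not settled whether the tolerance can be removed. Since $T_\delta$ involves a global minimization and infinite-dimensional convex problems, a fast implementation also remains open.

## Appendix A

Fix $\chi\in C_c^\infty(\mathbb C)$, with $0\le\chi\le1$ and $\chi=1$ near $0$. For large $R$, put $\chi_m^R(y)=\chi(y/R)/\mathbb E\chi(s_m/R)$.

**Proof of Lemma 1.** We begin with an extension formula. Suppose that $\mu=\sum t_j\mu_j$ agrees on $\mathcal D_0$ with a finite measure $\lambda$, whose marginals are $\lambda_1$ and $\lambda_2$. We claim that
$$\mu=\lambda-\lambda_1\otimes F_2-F_1\otimes\lambda_2+\lambda(\mathbb C^2)\,F_1\otimes F_2. \tag{A1}$$
For $f\in C_c^\infty(\mathbb C^2)$, put $f_1(y)=\mathbb Ef(y,s_2)$, $f_2(y)=\mathbb Ef(s_1,y)$ and $f_0=\mathbb Ef(s_1,s_2)$. The functions
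$$f-f_1\otimes\chi_2^R-\chi_1^R\otimes f_2+f_0\,\chi_1^R\otimes\chi_2^R$$
belong to $\mathcal D_0$. As $R\to\infty$, they converge boundedly and pointwise, together with their gradients, to $f^c=f-f_1(y_1)-f_2(y_2)+f_0$. The sources are integrable, so $\mu(f^c)=\lambda(f^c)$. They have mean zero, so $\mu(f^c)=\mu(f)$. This proves (A1).

(a) Suppose that a nontrivial combination vanishes on $\mathcal D_0$. By (A1), it vanishes identically. By (6), we then have $X_\alpha+Y_\beta=0$ for some $(\alpha,\beta)\ne(0,0)$. By symmetry, assume that $\beta\ne0$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $N_\alpha$ be the matrix of multiplication by $\alpha$. Let $\Lambda_m$ be the logarithm of the characteristic function of $s_m$, which is $C^1$ near zero. Using cutoffs, we may test on $\exp(iu^Ty_1+iv^Ty_2)$. For small $u$ and $v$, this gives
$$u^TN_\alpha\nabla\Lambda_2(v)+v^TN_\beta\nabla\Lambda_1(u)=0.$$
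Two linearly independent values of $v$ show that $\nabla\Lambda_1$ is linear near zero. Thus $s_1$ is Gaussian, with real covariance matrix $\Sigma_1\ne0$. The identity now forces $\alpha\ne0$, and the same reasoning shows that $s_2$ is Gaussian.

It follows that $N_\alpha\Sigma_2=-\Sigma_1N_\beta^T$. Comparing singular values shows that the eigenvalues of $\Sigma_1$ and $\Sigma_2$ are proportional. The circularity coefficient is the difference of the two eigenvalues divided by their sum. The two coefficients therefore agree, contrary to Assumption 1.

(b) Let $B$ be the norm of $\mu_0$ on $\mathcal D_0\cap\ker\mu_1\cap\ker\mu_2\cap\ker\mu_3$, equipped with the supremum norm. By (a), $B>0$, and the infimum in (b) equals $1/B$. The case $B=\infty$ is immediate.

If $B<\infty$, the Hahn–Banach and Riesz theorems give a measure $\lambda$ of norm $B$ that agrees with $\mu_0$ on this subspace. On $\mathcal D_0$, the difference $\lambda-\mu_0$ is then a linear combination of $\mu_1,\mu_2,\mu_3$. By (A1), $\lambda$ is one of the measures in (5). Hence $1/\gamma_{12}\le B$.

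(c) For real $f_1,f_2\in C_c^\infty(\mathbb C)$, we have
$$X_\alpha(f_1\otimes f_2)=\mathbb E\nabla_vf_1(s_1),\qquad v=\alpha\,\mathbb E\{s_2f_2(s_2)\},$$
and $|Y_\beta(f_1\otimes f_2)|\le|\beta|\,\mathbb E|s_1|\,\|\nabla f_2\|_\infty\|f_1\|_\infty$. If $X_\alpha+Y_\beta$ is a finite measure, then $|\mathbb E\nabla_vf_1(s_1)|\le C(f_2)\|f_1\|_\infty$. Thus $v\in V_1$ for every $f_2$.

Taking real inner products with vectors orthogonal to $V_1$ shows that $\alpha s_2\in V_1$ almost surely. Therefore
$$X_\alpha(dy)=-(\nabla_{\alpha y_2}F_1)(dy_1)\,F_2(dy_2).$$
This is a measure of norm at most $C|\alpha|\,\mathbb E|s_2|$, carried by the stated set. The argument for $Y_\beta$ is symmetric. $\square$

## Appendix B

A law on $\mathbb C$ defines five bounded functionals on $H$, which send $f$ to the integrals of $f$, $\partial f$, $\bar\partial f$, $yf$ and $\bar yf$. For product laws, let $\omega(\nu,\nu')$ be the sum, over all coordinates, of the $H^*$-distances between the corresponding functionals.

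As $f$ ranges over the unit ball of $H$, these five functions are uniformly bounded, uniformly Lipschitz and bounded in $W^{2,1}(\mathbb R^2)$. Weak convergence of the marginals therefore implies convergence in $\omega$. For diagonal $L$ near the identity, we also have
$$\omega\big((L(\mathbf I+\mathbf E)P)^\otimes,\,LF\big)\le C\big(d(P,F)+|\mathbf E|\big). \tag{A2}$$
To see this, first replace $P$ by $F$, using the two-dimensional form of (13). Then remove $\mathbf E$, using the Lipschitz bound and $\mathbb E|\mathbf s|<\infty$.

**Proof of Lemma 2.** (a) By (16), we may center the sources. For $f\in\mathcal D_0$, the function $f(y_k,y_l)\prod_{m\ne k,l}\chi_m^R(y_m)$ satisfies (14). Its four integrals in (15) are $\mu_0(f),\dots,\mu_3(f)$, and its supremum norm tends to $\|f\|_\infty$. Parts (a) and (b) of Lemma 1 give the claim. Lemma 1(a) also shows that the four integrals map the subspace (14) onto $\mathbb C^4$.

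(b) Write
$$\int\psi\,dQ=\int\psi\circ(\mathbf I+\mathbf E)\,d(P-F)+\mathbb E\psi(\mathbf s+\mathbf E\mathbf s).$$
We have $\psi\circ(\mathbf I+\mathbf E)\to\psi$ in $W^{2n,1}$ and $\int\psi\,dF=0$. By (13), the first term is $\int\psi\,dP+o(\varepsilon)$. By dominated convergence, the second is
$$\sum_{j\ne m}\big(E_{jm}\,\mathbb E\{s_m\partial_j\psi\}+\bar E_{jm}\,\mathbb E\{\bar s_m\bar\partial_j\psi\}\big)+o(|\mathbf E|).$$
If $\{j,m\}\ne\{k,l\}$, one of $k,l$ lies outside $\{j,m\}$. Integrating first over that variable gives zero by (14). By (15), the remaining terms sum to $E_{kl}$.

In $\int\psi\,dQ^\otimes$, condition (14) allows us to replace the factors $Q_k$ and $Q_l$ by $Q_k-F_k$ and $Q_l-F_l$. By (A2), this integral is $O((\varepsilon+|\mathbf E|)^2)$.

(c) Suppose that $\eta(\mathbf W_jF)\to0$. Normalize the rows to unit length, and let $\mathbf W$ be any subsequential limit. By (13) and weak convergence, $\mathbf W\mathbf s$ has independent components. Each component is nonconstant, since it is a nontrivial combination of independent nonconstant variables. For the same reason, no nontrivial combination of these components vanishes. Thus $\mathbf W$ is invertible, and the separability theorem makes it monomial.

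Consequently, a matrix with small $\eta(\mathbf WF)$ can be normalized to $\mathbf I+\mathbf E$ with $\mathbf E$ small. Apply (b) with $P=F$ and one fixed kernel for each pair $(k,l)$. By (13), $|\mathbf E|\le C\eta(\mathbf WF)+o(|\mathbf E|)$, and the claim follows. $\square$

**Proof of Lemma 3.** We omit the indices $k,l$.

*Step 1. Moving kernels between laws.* Let $\Pi(\nu)$ be the orthogonal projection of $\mathcal H$ onto the subspace (14). It is the tensor product of identities and the projections onto $\ker\nu_k$ and $\ker\nu_l$ in $H$. The functionals $F_k$ and $F_l$ are nonzero, so $\Pi$ is Lipschitz in $\omega$ near $F$.

Let $J(\nu):\mathcal H\to\mathbb C^4$ be the left side of (15). Its entries are tensor products of the functionals defining $\omega$, so $J$ is also Lipschitz. Put $K=J\Pi$. The proof of Lemma 2(a) shows that $K(F)$ is onto. Hence $(KK^*)^{-1}$ is bounded near $F$.

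For $\nu,\nu'$ near $F$ and $\psi\in\mathcal A(\nu')$, put
$$\tilde\psi=\Pi(\nu)\psi+K(\nu)^*\big(K(\nu)K(\nu)^*\big)^{-1}\big(e-K(\nu)\psi\big),\qquad e=(1,0,0,0)^T.$$
Since $\Pi(\nu')\psi=\psi$ and $K(\nu')\psi=e$, we obtain
$$\tilde\psi\in\mathcal A(\nu),\qquad\|\tilde\psi-\psi\|_{\mathcal H}\le C\,\omega(\nu,\nu')\,\|\psi\|_{\mathcal H}. \tag{A3}$$

*Step 2. The value $M$.* Along the given sequence, $\omega(\nu,F)\to0$. Moving any fixed element of $\mathcal A(F)$ to $\mathcal A(\nu)$ shows that the latter set is eventually nonempty and that $\limsup M\le\Gamma(F)$.

Some $\psi\in\mathcal A(\nu)$ has $\|\psi\|_\infty+\theta\|\psi\|_{\mathcal H}\le M+\delta$. By minimality, $\theta\|\hat\psi\|_{\mathcal H}\le M+\delta$, which is bounded.

Now suppose that $\varepsilon/\theta\to0$. Move an arbitrary $\psi\in\mathcal A(\nu)$ to $\mathcal A(LF)$. By (A2) and (A3), eventually
$$\Gamma(LF)\le\|\psi\|_\infty+C\varepsilon\|\psi\|_{\mathcal H}\le\|\psi\|_\infty+\theta\|\psi\|_{\mathcal H}$$
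for all such $\psi$. Thus $M\ge\Gamma(LF)$, and (16) gives $M\to\Gamma(F)$.

*Step 3. The minimizer.* Choose $\psi^\circ\in\mathcal A(F)$ with $\|\psi^\circ\|_\infty<\Gamma(F)+\delta$. For fixed $0<t<1$, move $(1-t)\psi^F+t\psi^\circ$ to $\mathcal A(\nu)$. The result eventually has supremum norm below $M+\delta$. Minimality, followed by $t\to0$, gives
$$\limsup\|\hat\psi\|_{\mathcal H}\le\|\psi^F\|_{\mathcal H}.$$

By (A3), the distance from $\hat\psi$ to $\mathcal A(F)$ now tends to zero. The set $\mathcal A(F)$ is weakly closed, and both norms are weakly lower semicontinuous. Every weak limit point of $\hat\psi$ therefore lies in $\mathcal A(F)$, has supremum norm at most $\Gamma(F)+\delta$, and has $\mathcal H$-norm at most $\|\psi^F\|_{\mathcal H}$. By uniqueness, it equals $\psi^F$. Weak convergence and the displayed norm bound imply convergence in $\mathcal H$. $\square$
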